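# Prescribing the Clarke generalized gradient on submanifolds and closed sets

Claude

*Autonomous unpublished manuscript*

**Abstract** The restriction $g$ of a locally Lipschitz function $f:\mathbb R^m\to\mathbb R$ to an embedded submanifold $\mathcal M$ satisfies $\partial g(x)\subset P_x\partial f(x)$, where $P_x$ is the projection onto the tangent space. We ask whether any other relation ties the two generalized gradients together. For a closed smooth submanifold of positive codimension there is none. Every locally Lipschitz $g$ and every upper semicontinuous map $K$ with nonempty compact convex values that satisfy $\partial g(x)\subset P_xK(x)$ are the restrictions of some $f$ and $\partial f$. We deduce this from a Whitney extension theorem for Clarke Jacobians, which characterizes the pairs $(F|_E,\partial F|_E)$ for every closed set $E\subset\mathbb R^m$ and locally Lipschitz maps $F:\mathbb R^m\to\mathbb R^\ell$. Its main condition is tested on finite subsets of $E$. Two points suffice if $\min\{m,\ell\}=1$, and no fixed number suffices otherwise. We also show that, for semismooth $f$, the inclusion at $x$ is an equality on every submanifold through $x$ exactly when $f$ or $-f$ is regular at $x$.

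**Keywords** Generalized gradient · Generalized Jacobian · Embedded submanifold · Whitney extension · Optimality condition

**Mathematics Subject Classification** 49J52 · 26B35 · 58C20 · 90C46

## 1 Introduction

A nonsmooth objective $g$ on an embedded submanifold $\mathcal M\subset\mathbb R^m$ is usually given as the restriction of a locally Lipschitz function $f$ on $\mathbb R^m$. Optimality conditions can then be written with the intrinsic generalized gradient $\partial g$ or with the ambient one $\partial f$. Yang et al. (2014, Theorem 5.1) proved that

$$\partial g(x)\subset P_x\partial f(x),\qquad x\in\mathcal M. \tag{1.1}$$

They showed that equality holds if $f$ is regular along $T_x\mathcal M$, and gave an example in which the inclusion is strict at one point. This leads to the following question.

*Is (1.1) the only relation between the two generalized gradients? That is, which pairs $(g,K)$ on $\mathcal M$ have the form $(f|_{\mathcal M},\partial f|_{\mathcal M})$?*

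The normal components of $K$ are part of the data. Composing $g$ with the nearest point projection produces only tangent subgradients, so it does not solve the problem. For vector-valued maps the normal components can in fact obstruct the extension (Example 5.1).

The question makes sense for any closed set $E\subset\mathbb R^m$ and for maps into $\mathbb R^\ell$, and several related cases have been treated.

- For single-valued $K$ it is answered by the $C^1$ extension theorem of Whitney (1934).
- Ferrera and Gómez Gil (2015) extended functions with a nonempty, outer semicontinuous Fréchet subdifferential, and Azagra et al. (2018) solved the problem for convex functions. Both classes exclude concave kinks such as $-|x|$.
- Di Marino et al. (2020) extended real functions on metric spaces while preserving their asymptotic Lipschitz constants. In $\mathbb R^m$ this gives $\partial f\subset K$ for a map $K$ whose values are balls centered at the origin.
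- When $E$ is one point, Bartl and Fabian (2021) proved that every nonempty compact convex set of matrices is a Clarke Jacobian (see also Bartl et al. (2022)). Daniilidis et al. (2024) realized all convex bodies as subdifferentials of one differentiable function.

To our knowledge, the problem with arbitrary $E$, prescribed values and prescribed generalized derivatives has not been considered, even for $\ell=1$ and a hyperplane. We solve it for all $m$, $\ell$ and closed $E$ in Theorem 3.1.

The construction averages local models with cutoff functions that vary slowly in the logarithm of the distance to $E$. This device follows the gentle partitions of unity of Fefferman (2010), who used them to compute the $C^k$ norm of an extension of prescribed jets from finite subsets, up to a factor $1+\varepsilon$. Here the bound on a norm is replaced by a convex constraint that may jump from point to point, and the constraint must be attained exactly.

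The paper is arranged as follows. Section 2 fixes the notation, and Section 3 proves the extension theorem. Section 4 determines how many points must be tested. In Section 5 we answer the question above, compare the intrinsic and the traditional KKT conditions, and prove a converse to the regularity criterion for semismooth functions. Section 6 concludes.

## 2 Preliminaries and Notation

Matrices carry the operator norm. We write $\mathbb B$ for the closed unit ball of the space at hand, $B(x,r)$ for a closed ball in $\mathbb R^m$, and $\sigma_C(v)=\max_{p\in C}\langle p,v\rangle$ for a support function. Smooth means $C^\infty$.

The *Clarke Jacobian* $\partial F(x)$ of a locally Lipschitz map $F$ is the convex hull of all limits of $DF(z_k)$, where $z_k\to x$ through points of differentiability (see Clarke (1983)). For $\ell=1$ we identify it with the generalized gradient, whose support function is $f^\circ(x;\cdot)$.

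A set-valued map $K$ on $E$ is a *cusco* if its values are nonempty, compact and convex and it is upper semicontinuous. The last requirement means that, for $x\in E$ and $\varepsilon>0$, we have $K(y)\subset K(x)+\varepsilon\mathbb B$ for all $y\in E$ near $x$. The map $\partial F$ is a cusco.

Let $C\subset\mathbb R^{\ell\times m}$ be nonempty, compact and convex, and let $W\subset\mathbb R^m$ be open. We denote by $\mathrm{Lip}_C(W)$ the set of locally Lipschitz maps $H:W\to\mathbb R^\ell$ with $DH\in C$ almost everywhere, and put $\mathrm{Lip}_C=\mathrm{Lip}_C(\mathbb R^m)$. The following facts are standard.

**Lemma 2.1**

(i) *$\mathrm{Lip}_C(W)$ is closed under locally uniform limits. If $W$ is convex, its members satisfy $H(z)-H(y)\in C(z-y)$. Every member of $\mathrm{Lip}_C$ is a uniform limit of smooth members.*

(ii) *A locally Lipschitz map $F$ satisfies $\partial F(x)\subset C$ if and only if, for every $\varepsilon>0$, it belongs to $\mathrm{Lip}_{C+\varepsilon\mathbb B}(W)$ for some neighborhood $W$ of $x$.*

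*Proof* A continuous map belongs to $\mathrm{Lip}_C(W)$ exactly when all its mollifications have derivatives in $C$ wherever they are defined. This gives (i).

If $H\in\mathrm{Lip}_C(W)$ is differentiable at $z$, then the maps $(H(z+r\,\cdot)-H(z))/r$ converge locally uniformly to $DH(z)$ as $r\downarrow0$. Hence $DH(z)\in C$ by (i). This proves the "if" part of (ii). The converse is the upper semicontinuity of $\partial F$. ∎

## 3 The extension theorem

Let $E\subset\mathbb R^m$ be nonempty and closed, let $G:E\to\mathbb R^\ell$, and let $K:E\rightrightarrows\mathbb R^{\ell\times m}$. For a nonempty finite set $S\subset E$, put

$$e(S,C)=\inf_{H\in\mathrm{Lip}_C}\ \max_{y\in S}|G(y)-H(y)|.$$

**Definition 3.1** Let $K$ be a cusco and $N\ge2$. The pair $(G,K)$ satisfies condition $(W_N)$ if, for every $x\in E$ and $\varepsilon>0$, there is $\delta>0$ such that

$$e(S,K(x))\le\varepsilon\operatorname{diam}S\quad\text{whenever } S\subset E\cap B(x,\delta),\ \#S\le N.$$

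The radius $\delta$ may depend on $N$. By Lemma 2.1(i), condition $(W_2)$ says that for each $x\in E$,

$$\operatorname{dist}\big(G(z)-G(y),\,K(x)(z-y)\big)=o(|z-y|)\qquad\text{as } y,z\to x\text{ in }E. \tag{3.1}$$

This is the strict prederivative condition of Ioffe (1981), taken relative to $E$. It implies that $G$ is locally Lipschitz.

**Theorem 3.1** *There is a locally Lipschitz map $F:\mathbb R^m\to\mathbb R^\ell$ with*

$$F(x)=G(x),\qquad \partial F(x)=K(x)\qquad\text{for all }x\in E$$

*if and only if the following conditions hold:*

(a) *$K$ is a cusco;*

(b) *$(G,K)$ satisfies $(W_N)$ for every $N$;*

(c) *$K(x)=\partial G(x)$ at every interior point $x$ of $E$.*

*In this case $F$ can be chosen smooth on $\mathbb R^m\setminus E$.*

We first show that, given (a), condition (b) is equivalent to the existence of an extension with $\partial F\subset K$ on $E$. We then enlarge $\partial F$ until it equals $K$.

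### 3.1 Local models

**Lemma 3.1** *If $K$ is a cusco and $G$ has a locally Lipschitz extension $F$ with $\partial F\subset K$ on $E$, then* (b) *holds.*

*Proof* Let $S_k\subset E$ be finite sets shrinking to $x$, with $r_k=\operatorname{diam}S_k>0$, and pick $y_k\in S_k$. By the Arzelà–Ascoli theorem, every subsequence of the maps

$$u\mapsto \big(F(y_k+r_ku)-F(y_k)\big)/r_k$$

has a further subsequence converging locally uniformly to some $H$. Lemma 2.1 gives $H\in\mathrm{Lip}_{K(x)+\varepsilon\mathbb B}$ for all $\varepsilon>0$, so $H\in\mathrm{Lip}_{K(x)}$. Along this subsequence, the maps $z\mapsto F(y_k)+r_kH((z-y_k)/r_k)$ belong to $\mathrm{Lip}_{K(x)}$ and differ from $G$ by $o(r_k)$ on $S_k$. Thus $e(S_k,K(x))=o(r_k)$. ∎

**Lemma 3.2** *Suppose that $E$ is compact and that* (a) *and* (b) *hold. Then there is a nondecreasing function $\omega:(0,1]\to(0,\infty)$, with $\omega(r)\to0$ as $r\downarrow0$, that has the following property. For all $y\in E$ and $r\in(0,1]$ there are $x\in E$ and a smooth $H\in\mathrm{Lip}_{K(x)}$ with*

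$$|x-y|\le\omega(r),\qquad |G-H|\le\omega(r)\,r\quad\text{on }E\cap B(y,r).$$

*Proof* Choose $L$ such that $G$ is $L$-Lipschitz and $K(x)\subset L\mathbb B$ on $E$. Define

$$w(y,r)=\inf\Big\{|x-y|+r^{-1}\sup_{E\cap B(y,r)}|G-H|\ :\ x\in E,\ H\in\mathrm{Lip}_{K(x)}\text{ smooth}\Big\}.$$

Taking $x=y$ and $H$ affine gives $w\le2L$.

Let $y_k\to x$ in $E$ and $r_k\downarrow0$, and fix $\varepsilon>0$. A maximal $\varepsilon r_k$-separated subset $S_k$ of $E\cap B(y_k,r_k)$ has at most $(1+2/\varepsilon)^m$ points. By (b) and Lemma 2.1(i), there are smooth $H_k\in\mathrm{Lip}_{K(x)}$ within $o(r_k)$ of $G$ on $S_k$. Both maps are $L$-Lipschitz, so

$$|G-H_k|\le2L\varepsilon r_k+o(r_k)\quad\text{on }E\cap B(y_k,r_k).$$

Since $\varepsilon$ is arbitrary, $w(y_k,r_k)\to0$. By compactness of $E$, the function $\omega(r)=r+\sup\{w(y,s):y\in E,\ 0<s\le r\}$ has the required properties. ∎

### 3.2 An extension with $\partial F\subset K$

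**Proposition 3.1** *If* (a) *and* (b) *hold, then $G$ has a locally Lipschitz extension $F:\mathbb R^m\to\mathbb R^\ell$ that is smooth off $E$ and satisfies $\partial F(x)\subset K(x)$ for all $x\in E$.*

*Proof* In Steps 1–3 we assume that $E$ is compact, and take $L$ and $\omega$ from Lemma 3.2 and its proof. The letter $c$ denotes constants depending only on $m$ and $L$. Put $d(z)=\operatorname{dist}(z,E)$, let $\bar z$ be a point of $E$ nearest to $z$, and set

$$K_\eta(z)=\operatorname{conv}\bigcup\{K(x):x\in E,\ |x-z|\le\eta\}.$$

*Step 1: a single scale.* Fix $r\in(0,1]$. Take a smooth locally finite partition of unity $\{\psi_i\}$ of $\mathbb R^m$ whose supports have diameter at most $r/4$, with $\sum_i|\nabla\psi_i|\le c/r$. If $\operatorname{supp}\psi_i$ meets $O_r=\{d<r/4\}$, choose $y_i\in E$ within $r/2$ of every point of this support. Let $x_i$ and $H_i$ be given by Lemma 3.2 for $(y_i,r)$, and define

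$$H^r=\sum_i\psi_iH_i\quad\text{on }O_r.$$

If $z\in O_r\cap\operatorname{supp}\psi_i$, then $|\bar z-y_i|\le r$. Therefore

$$|H_i(z)-G(\bar z)|\le Ld(z)+\omega(r)r,\qquad |x_i-z|\le r+\omega(r).$$

Since $\sum_i\nabla\psi_i=0$, we have

$$DH^r(z)=\sum_i\psi_i(z)DH_i(z)+\sum_i\big(H_i(z)-G(\bar z)\big)\nabla\psi_i(z)^\top.$$

It follows that on $O_r$,

$$|H^r(z)-G(\bar z)|\le Ld(z)+\omega(r)r, \tag{3.2}$$

$$DH^r(z)\in K_{r+\omega(r)}(z)+c\big(\omega(r)+d(z)/r\big)\mathbb B. \tag{3.3}$$

*Step 2: joining the scales.* Choose $r_1$ with $\omega(r_1)\le8^{-3}$, and define

$$q_j=\omega(r_j)^{1/3},\qquad r_{j+1}=q_jr_j,\qquad a_j=q_j^3r_j,\qquad b_j=q_j^2r_j.$$

The sequence $q_j\le1/8$ is nonincreasing and tends to zero. Hence

$$b_{j+1}\le a_j<b_j=q_jr_{j+1}.$$

Let $\Delta$ be a regularized distance to $E$ (see Stein (1970, Chapter VI, Theorem 2)). It is smooth off $E$, with $d\le\Delta\le cd$ and $|\nabla\Delta|\le c$.

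Write $H^{(j)}=H^{r_j}$. For $j\ge2$, on $\{\Delta\le b_{j-1}\}$ we have $d\le q_{j-1}r_j\le r_j/8$. So $H^{(j)}$ is defined there, and (3.2) and (3.3) give

$$|H^{(j)}(z)-G(\bar z)|\le L\Delta(z)+a_j,\qquad DH^{(j)}(z)\in K_{r_j+q_{j-1}}(z)+cq_{j-1}\mathbb B. \tag{3.4}$$

Fix a smooth $\beta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Put

$$\chi_j=\beta\left(\frac{\log(b_j/\Delta)}{\log(1/q_j)}\right)\ \text{ off }E,\qquad \chi_j=1\ \text{ on }E.$$

This function is smooth. It equals $1$ near $\{\Delta\le a_j\}$, vanishes near $\{\Delta\ge b_j\}$, and satisfies $\Delta|\nabla\chi_j|\le c/\log(1/q_j)$. On $O=\{\Delta<b_1\}$, define the smooth maps

$$F_n=H^{(2)}+\sum_{j=2}^{n-1}\chi_j\,\big(H^{(j+1)}-H^{(j)}\big),\qquad n\ge2,$$

where each summand is extended by zero. Since $b_{j+1}\le a_j$, the sum telescopes:

$$F_n=\begin{cases}(1-\chi_j)H^{(j)}+\chi_jH^{(j+1)}&\text{near }\{b_{j+1}\le\Delta\le b_j\},\quad 2\le j<n,\\ H^{(n)}&\text{near }\{\Delta\le b_n\}.\end{cases} \tag{3.5}$$

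*Step 3: the limit.* By (3.4),

$$|H^{(j+1)}-H^{(j)}|\le2L\Delta+2a_j\quad\text{on }\{\Delta\le b_j\}. \tag{3.6}$$

As $\sum_jb_j<\infty$, the maps $F_n$ converge uniformly on $O$ to a map $F$. It equals $G$ on $E$ by (3.4) and (3.5). It is smooth on $O\setminus E$, where the sequence is locally eventually constant.

Wherever $\nabla\chi_j\ne0$ we have $\Delta\ge a_j$. So (3.6) yields

$$\big\|(H^{(j+1)}-H^{(j)})\nabla\chi_j^\top\big\|\le c/\log(1/q_j).$$

Put $\eta_j=c\,(r_j+q_{j-1}+1/\log(1/q_j))$ with $c$ large enough. This sequence decreases to zero. Differentiating (3.5) and using (3.4) and convexity, we obtain

$$DF_n(z)\in K_{\eta_j}(z)+\eta_j\mathbb B\qquad\text{if }2\le j\le n\text{ and }\Delta(z)\le b_j. \tag{3.7}$$

Let $x\in E$ and $\varepsilon>0$. By upper semicontinuity, there are $j$ and an open neighborhood $W\subset\{\Delta<b_j\}$ of $x$ on which the right side of (3.7) lies in $K(x)+\varepsilon\mathbb B$. Thus $F_n\in\mathrm{Lip}_{K(x)+\varepsilon\mathbb B}(W)$ for all $n\ge j$. By Lemma 2.1, $F$ is Lipschitz near $x$ and $\partial F(x)\subset K(x)$. We extend $F$ to $\mathbb R^m$ by multiplying it by a smooth function that has compact support in $O$ and equals $1$ near $E$.

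*Step 4: unbounded $E$.* Take a smooth locally finite partition of unity $\{\zeta_i\}$ of $\mathbb R^m$ with compact supports. Conditions (a) and (b) pass to $E\cap\operatorname{supp}\zeta_i$. Let $F^i$ be the extension constructed from this set, with $F^i=0$ if the set is empty.

The map $F=\sum_i\zeta_iF^i$ is locally Lipschitz, is smooth off $E$, and extends $G$. Near $x\in E$, only the indices with $x\in\operatorname{supp}\zeta_i$ contribute, and almost everywhere

$$DF=\sum_i\zeta_i\,DF^i+\sum_i\big(F^i-G(x)\big)\nabla\zeta_i^\top.$$

As the argument tends to $x$, the distance from the first sum to $K(x)$ tends to zero, and the second sum tends to zero. Lemma 2.1(ii) completes the proof. ∎

### 3.3 Attaining every element of $K$

The last step inserts logarithmic bumps outside $E$. It is in the spirit of the one-point constructions of Bartl and Fabian (2021) and Bartl et al. (2022).

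*Proof of Theorem 3.1* Conditions (a) and (c) are clearly necessary, and (b) is necessary by Lemma 3.1.

Conversely, let $F_0$ be the extension from Proposition 3.1. We may assume that $E\ne\mathbb R^m$. Choose a sequence $(x_k,A_k)$ in

$$\Gamma=\{(x,A):x\in\operatorname{bd}E,\ A\in K(x)\}$$

that has every point of $\Gamma$ as a cluster point. Choose distinct points $z_k\notin E$ with $|z_k-x_k|\le1/k$, and put $Q_k=A_k-DF_0(z_k)$.

The points $z_k$ do not accumulate outside $E$. Hence there are disjoint balls $B_k=B(z_k,\rho_k)$ such that

$$\rho_k\le\tfrac12\operatorname{dist}(z_k,E),\qquad \rho_k\|Q_k\|\le1/k,\qquad \|DF_0-DF_0(z_k)\|\le1/k\ \text{ on }B_k.$$

Let $\theta_k(z)=\beta\big(\tau_k\log(\rho_k/|z-z_k|)\big)$, with $\theta_k(z_k)=1$. We take $\tau_k>0$ so small that $\|Q_k\|\,|z-z_k|\,|\nabla\theta_k(z)|\le1/k$ for all $z$. Define

$$F=F_0+\sum_ku_k,\qquad u_k(z)=\theta_k(z)\,Q_k(z-z_k).$$

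The maps $u_k$ are smooth, are supported in the disjoint balls $B_k$, and satisfy $|u_k|\le1/k$. So the series converges uniformly, and it is locally finite off $E$. Thus $F$ extends $G$ and is smooth off $E$. Moreover,

$$DF(z_k)=A_k,\qquad D(F_0+u_k)\in\operatorname{conv}\{DF_0(z_k),A_k\}+(2/k)\mathbb B\quad\text{on }B_k. \tag{3.8}$$

Fix $x\in E$ and $\varepsilon>0$. Choose $\delta>0$ such that the values of $\partial F_0$ on $B(x,\delta)$ and of $K$ on $E\cap B(x,\delta)$ lie in $K(x)+\varepsilon\mathbb B$. Choose an open neighborhood $W\subset B(x,\delta/2)$ of $x$ that misses the finitely many balls $B_k$ with $k<\max\{2/\varepsilon,4/\delta\}$.

If $B_k$ meets $W$, then $z_k,x_k\in B(x,\delta)$. By (3.8), every partial sum $F_0+\sum_{k\le n}u_k$ belongs to $\mathrm{Lip}_{K(x)+2\varepsilon\mathbb B}(W)$. Lemma 2.1 shows that $F$ is locally Lipschitz and that $\partial F(x)\subset K(x)$.

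If $x\in\operatorname{bd}E$ and $A\in K(x)$, then $(x,A)$ is a cluster point of $(z_k,DF(z_k))$, so $A\in\partial F(x)$. At interior points of $E$, equality follows from (c). ∎

## 4 The number of points to be tested

**Theorem 4.1**

(i) *If $\ell=1$ or $m=1$, then $(W_2)$ implies $(W_N)$ for every $N$.*

(ii) *If $m,\ell\ge2$, then for every $N$ there are a compact nowhere dense set $E$, a linear map $G$ and a constant cusco $K$ that satisfy $(W_N)$ but admit no locally Lipschitz extension with $\partial F\subset K$ on $E$.*

*Proof* (i) For $\ell=1$, condition (3.1) says that, given $x\in E$ and $\varepsilon>0$,

$$G(z)-G(y)\le\sigma_{K(x)}(z-y)+\varepsilon|z-y|\qquad\text{for all }y,z\in E\text{ near }x. \tag{4.1}$$

For a finite set $S$ near $x$, use the formula of McShane (1934):

$$H(z)=\min_{y\in S}\{G(y)+\sigma_{K(x)}(z-y)\}.$$

Then $H\in\mathrm{Lip}_{K(x)}$, and (4.1) gives $G-\varepsilon\operatorname{diam}S\le H\le G$ on $S$.

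For $m=1$, take a continuous piecewise affine $H$ that agrees with $G$ at the first point of $S$. Between consecutive points, let its slope be the element of $K(x)$ nearest to the difference quotient of $G$. By (3.1), the errors add up to $o(\operatorname{diam}S)$.

(ii) It is enough to treat $m=\ell=2$, since the example can be padded with zero coordinates. Let

$$E=\{0\}\cup\bigcup_{k\ge0}\{z:|z|=2^{-k}\},\qquad G(z)=(-z_2,z_1).$$

Let $K\equiv C$, the set of symmetric matrices of norm at most $2N^2+1$.

Take $S\subset E$ with $\#S\le N$. For fixed $y\ne z$, the unit vectors $u$ with $|\langle y-z,u\rangle|<|y-z|/N^2$ occupy a fraction at most $1/N^2$ of the circle. Hence some $u$ avoids these sets for all pairs in $S$. Rotations commute with $G$ and preserve $C$ under conjugation, so we may assume that $u=(1,0)$. Then $S$ lies on the graph $z_2=h(z_1)$ of an $N^2$-Lipschitz function $h:\mathbb R\to\mathbb R$. The map

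$$H(z)=(z_2-2h(z_1),\,z_1),\qquad DH=\begin{pmatrix}-2h'&1\\1&0\end{pmatrix},$$

belongs to $\mathrm{Lip}_C$ and equals $G$ on $S$. So $e(S,C)=0$, and $(W_N)$ holds.

Suppose that an extension $F$ satisfies $\partial F(0)\subset C$. A subsequence of the maps $2^kF(2^{-k}\cdot)$ converges locally uniformly to some $H\in\mathrm{Lip}_C$, which equals $G$ on the unit circle. Smooth members of $\mathrm{Lip}_C$ are gradient fields. By Lemma 2.1(i), the circulation of $H$ around the unit circle is therefore zero. The circulation of $G$ is $2\pi$, a contradiction. ∎

The example in (ii) is modelled on the familiar rotations that are $N$-cyclically monotone without being cyclically monotone (see Asplund (1970)). Part (i) gives an explicit theorem for real functions.

**Corollary 4.1** *Let $E\subset\mathbb R^m$ be nonempty and closed, $G:E\to\mathbb R$ and $K:E\rightrightarrows\mathbb R^m$. There is a locally Lipschitz $f:\mathbb R^m\to\mathbb R$ with $f=G$ and $\partial f=K$ on $E$ if and only if $K$ is a cusco, (4.1) holds for all $x\in E$ and $\varepsilon>0$, and $K=\partial G$ in the interior of $E$. The function $f$ can be chosen smooth off $E$.*

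For $\ell\ge2$, condition (b) can be checked whenever an extension theorem with a constant constraint is available. As an illustration, let $\operatorname{lip}(G,x)$ be the limit, as $\delta\downarrow0$, of the Lipschitz constant of $G$ on $E\cap B(x,\delta)$. We obtain a vector-valued Euclidean counterpart of the local conclusion of Di Marino et al. (2020).

**Corollary 4.2** *Every locally Lipschitz map $G:E\to\mathbb R^\ell$ on a nonempty closed set $E\subset\mathbb R^m$ has a locally Lipschitz extension $F$, smooth off $E$, with $\operatorname{lip}(F,x)=\operatorname{lip}(G,x)$ for all $x\in E$.*

*Proof* The map $K(x)=\operatorname{lip}(G,x)\mathbb B$ is a cusco. Fix $x\in E$ and $\varepsilon>0$, and put $\lambda=\operatorname{lip}(G,x)$. For a finite set $S$ near $x$ and $y\in S$, the map

$$G(y)+\frac{\lambda}{\lambda+\varepsilon}\big(G-G(y)\big)$$

is $\lambda$-Lipschitz on $S$ and differs there from $G$ by at most $\varepsilon\operatorname{diam}S$. By the theorem of Kirszbraun (1934), it extends to a $\lambda$-Lipschitz map on $\mathbb R^m$, that is, to a member of $\mathrm{Lip}_{K(x)}$. So (b) holds.

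Proposition 3.1 and Lemma 2.1 now give an extension with $\operatorname{lip}(F,x)\le\operatorname{lip}(G,x)$. The reverse inequality holds for every extension. ∎

## 5 The case when $E$ is an embedded submanifold

Let $\mathcal M$ be a smooth embedded submanifold of $\mathbb R^m$ with the induced metric, and let $P_x$ be the orthogonal projection onto $T_x\mathcal M$. Take a local parametrization $\phi$ with $\phi(0)=x$, and put $A=D\phi(0)$. By Proposition 3.1 of Yang et al. (2014), the generalized gradient of a locally Lipschitz $g:\mathcal M\to\mathbb R$ is the subset of $T_x\mathcal M$ determined by

$$A^\top\partial g(x)=\partial(g\circ\phi)(0). \tag{5.1}$$

In particular, $\partial g$ is a cusco on $\mathcal M$.

### 5.1 The possible pairs of generalized gradients

**Theorem 5.1** *Suppose that $\mathcal M$ is closed in $\mathbb R^m$ and that $\dim\mathcal M<m$. Let $g:\mathcal M\to\mathbb R$ be locally Lipschitz, and let $K:\mathcal M\rightrightarrows\mathbb R^m$. The following statements are equivalent.*

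(i) *There is a locally Lipschitz $f:\mathbb R^m\to\mathbb R$ with $f=g$ and $\partial f=K$ on $\mathcal M$.*

(ii) *$K$ is a cusco, and $\partial g(x)\subset P_xK(x)$ for all $x\in\mathcal M$.*

*The function in* (i) *can be chosen smooth off $\mathcal M$.*

*Proof* The interior of $\mathcal M$ is empty. By Corollary 4.1, it suffices to show that (4.1) for $g$ at $x$ is equivalent to $\partial g(x)\subset P_xK(x)$.

As $a,b\to0$, we have $\phi(b)-\phi(a)=A(b-a)+o(|b-a|)$, and $A$ is injective. Hence (4.1) is equivalent to

$$g(\phi(b))-g(\phi(a))\le\sigma_{A^\top K(x)}(b-a)+o(|b-a|).$$

By Lemma 2.1, this means that $\partial(g\circ\phi)(0)\subset A^\top K(x)$. Now $A^\top=A^\top P_x$, and $A^\top$ is injective on $T_x\mathcal M$. The claim follows from (5.1). ∎

The corresponding statement for maps is false.

**Example 5.1** Let $\mathcal M=\mathbb R\times\{0\}\subset\mathbb R^2$, $G(s,0)=(|s|,0)$ and $K\equiv C=\{aI_2:|a|\le1\}$. The generalized derivative of $G$ along $\mathcal M$ lies in $C(1,0)^\top$ at every point, and $(W_2)$ holds.

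If $H\in\mathrm{Lip}_C$, then $H_1$ depends only on $z_1$, $H_2$ depends only on $z_2$, and $H_1'(z_1)=H_2'(z_2)$ almost everywhere. Thus $H$ is affine. The sets $\{(-r,0),(0,0),(r,0)\}$ therefore violate $(W_3)$ at the origin. By Lemma 3.1, no extension satisfies $\partial F\subset K$ on $\mathcal M$.

### 5.2 Intrinsic and traditional KKT points

Let $\mathcal M=\{x:\Phi(x)=0\}$, where $\Phi:\mathbb R^m\to\mathbb R^q$ is smooth, $q\ge1$, and $D\Phi$ has full row rank on $\mathcal M$. Consider the minimization of a locally Lipschitz $g:\mathcal M\to\mathbb R$ over

$$\Omega=\{x\in\mathcal M:\ c_i(x)=0\ (i\in\mathcal E),\ \ c_i(x)\ge0\ (i\in\mathcal I)\},$$

with finitely many $c_i\in C^1(\mathbb R^m)$. Let $\mathcal A(x)$ be the active set, and put

$$\Lambda(x)=\Big\{\sum_{i\in\mathcal A(x)}\lambda_iP_x\nabla c_i(x):\ \lambda_i\ge0\text{ for }i\in\mathcal A(x)\cap\mathcal I\Big\}.$$

The intrinsic KKT points of Yang et al. (2014, Theorem 4.1) form the set

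$$Z_0=\{x\in\Omega:\partial g(x)\cap\Lambda(x)\ne\emptyset\}.$$

Given a locally Lipschitz extension $f$ of $g$, one may instead treat $\Phi=0$ as an ordinary constraint. The range of $D\Phi(x)^\top$ is the normal space, so the traditional KKT points form the set

$$Z(f)=\{x\in\Omega:P_x\partial f(x)\cap\Lambda(x)\ne\emptyset\}.$$

**Corollary 5.1** *Suppose that the LICQ holds on $\Omega$, that is, the vectors $P_x\nabla c_i(x)$, $i\in\mathcal A(x)$, are linearly independent for every $x\in\Omega$. A set $Z\subset\Omega$ equals $Z(f)$ for some locally Lipschitz extension $f$ of $g$ if and only if $Z$ is closed and contains $Z_0$.*

*Proof* By (1.1), $Z_0\subset Z(f)$. Let $x_k\in Z(f)$ tend to $x$. Then $\mathcal A(x_k)\subset\mathcal A(x)$ for large $k$, and the LICQ at $x$ bounds the multipliers. Passing to the limit gives $x\in Z(f)$, so $Z(f)$ is closed.

Conversely, put $K(x)=\operatorname{conv}(\partial g(x)\cup\{0\})$ on $Z$ and $K(x)=\partial g(x)$ on $\mathcal M\setminus Z$. This is a cusco because $Z$ is closed. The extension given by Theorem 5.1 satisfies $Z(f)=Z$. ∎

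### 5.3 Equality on all submanifolds

Following Definition 5.1 of Yang et al. (2014), we call $f$ *regular at $x$ along $T_x\mathcal M$* if $f'(x;v)$ exists and equals $f^\circ(x;v)$ for all $v\in T_x\mathcal M$.

A locally Lipschitz $f$ is *semismooth* at $x$ (see Mifflin (1977)) if its directional derivatives at $x$ exist and

$$\langle p_k,v\rangle\to f'(x;v)\qquad\text{whenever }t_k\downarrow0,\ v_k\to v,\ p_k\in\partial f(x+t_kv_k).$$

Differences of finite convex functions are semismooth, as are locally Lipschitz semialgebraic functions (see Bolte et al. (2009)). In the next theorem, $\mathcal M=\mathbb R^m$ is allowed.

**Theorem 5.2** *Let $f$ be semismooth at $x\in\mathcal M$. The following statements are equivalent.*

(i) *$f$ or $-f$ is regular at $x$ along $T_x\mathcal M$.*

(ii) *Equality holds in (1.1) at $x$ for the restriction of $f$ to every smooth embedded submanifold of $\mathcal M$ through $x$.*

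(iii) *Equality holds at $x$ for every such submanifold of dimension one.*

*Proof* Theorem 5.1(iii) of Yang et al. (2014) states that regularity along the tangent space implies equality in (1.1). Applied to $f$ or $-f$, it shows that (i) implies (ii). Clearly (ii) implies (iii).

Assume (iii). Write $T=T_x\mathcal M$, $\sigma(v)=f^\circ(x;v)$ and $\alpha(v)=-\sigma(-v)$. For $0\ne v\in T$, choose a smooth embedded curve $\gamma$ in $\mathcal M$ with $\gamma(0)=x$ and $\gamma'(0)=v$.

By the chain rule, for almost every $s$ we have $(f\circ\gamma)'(s)=\langle p_s,\gamma'(s)\rangle$ with some $p_s\in\partial f(\gamma(s))$. By semismoothness, this tends to $f'(x;v)$ as $s\downarrow0$, and to $-f'(x;-v)$ as $s\uparrow0$. These two numbers are thus the endpoints of $\partial(f\circ\gamma)(0)$. By (iii) and (5.1), this interval is $[\alpha(v),\sigma(v)]$. Hence $T=T^+\cup T^-$, where

$$T^+=\{v\in T:\ f'(x;v)=\sigma(v),\ f'(x;-v)=\sigma(-v)\},$$

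$$T^-=\{v\in T:\ f'(x;v)=\alpha(v),\ f'(x;-v)=\alpha(-v)\}.$$

Both sets are closed and symmetric about the origin. Their intersection is $T^0=\{v\in T:\alpha(v)=\sigma(v)\}$. This is a linear subspace, namely the set of vectors in $T$ orthogonal to $\partial f(x)-\partial f(x)$.

The set $T\setminus T^0$ is empty, is connected, or consists of two opposite open half-spaces. In each case it cannot be split into two disjoint nonempty symmetric sets that are relatively closed. Therefore $T^+=T$ or $T^-=T$. The first equality says that $f$ is regular along $T$. The second says the same of $-f$, because $(-f)^\circ(x;v)=\sigma(-v)$. ∎

**Remark 5.1** Semismoothness cannot be replaced by differentiability. Let $f(z)=z_1^2\sin(1/z_1)$, with $f=0$ for $z_1=0$. Neither $f$ nor $-f$ is regular at the origin. On a submanifold through the origin, either $z_1$ is a local coordinate or $P_0\partial f(0)=\{0\}$. In both cases equality holds in (1.1) at the origin.

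## 6 Conclusion

On a closed submanifold of positive codimension, the inclusion $\partial g\subset P\partial f$ is the only relation between the intrinsic and the ambient generalized gradient of a real function. Under the LICQ, the traditional KKT set can consequently be any closed feasible set that contains the intrinsic one, depending on how the objective is extended.

The underlying extension theorem holds for all closed subsets of $\mathbb R^m$ and for vector-valued maps. When $m,\ell\ge2$, its condition must involve arbitrarily large finite subsets. The extensions we construct are in general neither regular nor semialgebraic, and we have not characterized the pairs that admit a semialgebraic extension.
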